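# Label Propagation with Weak Supervision: Tight Error Bounds without Uniformity

Claude

*Autonomous unpublished manuscript*

## Abstract

Label propagation (LPA) and weak supervision both compensate for scarce labels, and they can be combined by using weak labels as a prior for LPA. Pukdee, Sam, Balcan and Ravikumar (2023) bounded the error of this method at each distance from the labeled points. They assumed that the unknown error is spread uniformly, and asked whether this assumption can be relaxed. We remove it. Our bound holds on every weighted graph, uses the same information about the labels and the prior, and is optimal within a factor of 3 among bounds that are invariant under a doubling operation. It can be exponentially smaller than theirs even when the error is exactly uniform. We also show that LPA corrects an arbitrary prior at an exponential rate. For all values of the smoothness, the prior error $\alpha$, the prior weight $\mu$ and the Dirichlet eigenvalue $\lambda$, we determine the worst-case classification error up to absolute constants. For perfectly smooth labels it is $\Theta(\alpha\,16^{-\lambda/\mu})$.

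## 1 Introduction

Labeled data are expensive, and two cheaper resources are often available. One is a similarity graph, along which LPA spreads a few known labels (Zhu & Ghahramani, 2002; Zhu et al., 2003). The other is a collection of noisy rules, which weak supervision aggregates into a guess for every point (Ratner et al., 2016). Pukdee et al. (2023) combine the two by pulling the LPA solution toward this guess.

Their main theorem bounds the average error of the points that lie $k$ hops from the labeled set. It assumes that the points carrying the edges between consecutive neighborhoods have about the same error as the other points. This is a condition on the quantity being bounded, so in general it cannot be checked without the missing labels. They leave its relaxation as an open question.

We first give a bound that needs no such assumption (Theorem 1). It has two closed forms. One sharpens the expression of Pukdee et al. and adds a correction for the irregularity of the graph. The other is nearly linear in the smoothness and the prior error on every graph.

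Next, we bound the fraction of misclassified points (Theorem 2). Here the contribution of the prior decays exponentially in $\lambda/\mu$, even when its mistakes are placed adversarially.

Finally, we prove matching lower bounds (Theorem 3), and we extend the upper bounds to several sources of information and several classes.

### 1.1 Related Work

**Label propagation.** The closest work is Pukdee et al. (2023). We use their setting and their pointwise error inequality, and we know of no later result that removes their assumption. Belkin et al. (2004) bound the generalization gap when the labeled points are random. Calder et al. (2020) and Klees et al. (2026) prove consistency results on graphs built from random samples. For a fixed labeled set, Poincaré inequalities and optimal recovery control the squared error (Pesenson, 2008; Foucart et al., 2023). Section 3.4 compares our results with what that approach gives here.

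**Weakly supervised learning.** Wei et al. (2021) and Lang et al. (2024) show that expansion allows a robust classifier to correct its pseudolabels. Their results concern classifiers that fit the pseudolabels and satisfy a robustness condition. Ours concern the solution of the LPA linear system.

**Potential theory.** Several of our tools are classical. Merging each neighborhood into one node goes back to Nash-Williams (1959). The study of flux through level sets follows Talenti (1976) and Maz'ya (2011), and Lemma 2(a) is a standard capacity estimate. The constant $1/4$ in Lemma 2(b) is that of Hardy's inequality; see Miller et al. (2018) for graphs. Kelner & Maymounkov (2011) and Florescu et al. (2024) use level sets to prove $\ell_1$ bounds for electrical flows on expanders, with a logarithm of the graph size. Theorem 2 is related to the known link between Poincaré inequalities and exponential moments of hitting times (Loukianova et al., 2009).

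## 2 Preliminaries

Let $G$ be a finite undirected graph with weights $w_{ij}\ge0$. Its nodes are a labeled set $L$ and a set $U$ of $m$ unlabeled points. Each point has a true label $y_i\in\{0,1\}$ and a prior $h_i\in[0,1]$. For $\mu\ge0$, LPA returns the minimizer $f^*$ of
$$\sum_{\{i,j\}}w_{ij}(f_i-f_j)^2+\mu\sum_{i\in U}(f_i-h_i)^2\qquad\text{s.t. } f_i=y_i\text{ for } i\in L.\tag{1}$$
Each edge is counted once, which gives the stationarity equation analyzed by Pukdee et al. (2023, Lemma 1). Unless stated otherwise, every point is reachable from $L$.

We extend vectors on $U$ by zero on $L$. Define matrices on $U$ by $(\mathcal Lg)_i=\sum_jw_{ij}(g_i-g_j)$ and $A=\mathcal L+\mu I$. The *Dirichlet eigenvalue* $\lambda>0$ is the smallest eigenvalue of $\mathcal L$. Write
$$u_i=|f_i^*-y_i|,\qquad \sigma^*_i=\sum_jw_{ij}|y_i-y_j|,\qquad \epsilon^*_i=|h_i-y_i|.$$

Let $\mathcal N_k$ be the set of points at hop distance $k$ from $L=\mathcal N_0$, for $1\le k\le l$, where $l$ is the largest distance. Let $\nu_k$ be the uniform probability vector on $\mathcal N_k$. We use the following quantities.

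- The *In-flow* $C_k$ is the total weight between $\mathcal N_{k-1}$ and $\mathcal N_k$. The *Out-flow* of $\mathcal N_k$ is $C_{k+1}$, with $C_{l+1}=0$.
- The *smoothness* is $s_k=\sum_{i\in\mathcal N_k}\sigma_i^*$, and the *prior error* is $\alpha_k=\nu_k^\top\epsilon^*$. Put $B_k=s_k+\mu|\mathcal N_k|\alpha_k$.
- Over all of $U$, put $s=\sum_i\sigma^*_i$, $\alpha=\frac1m\sum_i\epsilon^*_i$ and $B=s+\mu m\alpha$.
- The *average error* is $E_k=\nu_k^\top u$.

Average $u$ over $\mathcal N_k$, weighting each point by its edge weight to $\mathcal N_{k-1}$, and write the result as $a_kE_k$. Define $b_k$ in the same way from the edges to $\mathcal N_{k+1}$. Undefined ratios are set to 1. We call the error *$\rho$-uniform* if all $a_k,b_k$ lie in $[1/\rho,\rho]$. Assuming that the error is uniform up to constant factors, the main theorem of Pukdee et al. states that
$$E_k\le O\Big(\sum_{i=1}^kd_i\Big),\qquad d_k=\sum_{i=k}^lc_i\prod_{j=k}^{i-1}\gamma_j,\tag{2}$$
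where
$$c_k=\frac{B_k}{C_k+\mu|\mathcal N_k|},\qquad\gamma_k=\frac{C_{k+1}}{C_k+\mu|\mathcal N_k|}.$$

## 3 Label Propagation without Uniformity of Error

### 3.1 Error Bound on an Arbitrary Graph

The error satisfies $Au\le\sigma^*+\mu\epsilon^*$ and $0\le u\le1$ (Lemma 1). We know the sums of $\sigma^*$ and $\epsilon^*$ over each neighborhood, but not where they are concentrated. We therefore take the worst placement.

**Definition 1.** (Error certificate) Let $\Gamma_k$ be the maximum of $\nu_k^\top v$ over $v,\epsilon\in[0,1]^U$ and $\sigma\in[0,\infty)^U$ subject to
$$Av\le\sigma+\mu\epsilon,\qquad\sum_{i\in\mathcal N_j}\sigma_i=s_j,\qquad\nu_j^\top\epsilon=\alpha_j\qquad(1\le j\le l).$$

This is a linear program in $3m$ variables. Like (2), it depends on the labels and the prior only through $s_j$ and $\alpha_j$. The next three definitions lead to closed-form bounds.

**Definition 2.** (Merged error) Let $\bar A$ be the symmetric tridiagonal $l\times l$ matrix with
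$$z^\top\bar Az=\sum_{j=1}^lC_j(z_j-z_{j-1})^2+\mu\sum_{j=1}^l|\mathcal N_j|z_j^2,\qquad z_0=0.$$
The merged error is $\bar E_k=\sum_j(\bar A^{-1})_{kj}B_j$.

**Definition 3.** (Irregularity) Let $\Delta_k=\nu_k^\top A^{-1}\nu_k-(\bar A^{-1})_{kk}$.

**Definition 4.** (Resistance of a neighborhood) Let $\kappa_k$ be the least number such that $\frac1{|\mathcal N_k|}\sum_{i\in\mathcal N_k}g_i^2\le\kappa_k\,g^\top Ag$ for all $g$.

Both $\Delta_k\ge0$ and $\kappa_k$ are determined by $G$, $L$ and $\mu$.

**Theorem 1.** *For every graph, labeled set, labeling, prior and $\mu\ge0$, and every $k$, we have $E_k\le\Gamma_k$. Moreover:*

*(a) $\Gamma_k\le\bar E_k+\sqrt{\Delta_kB}$.*

*(b) $\Gamma_k\le\frac x4\left(7+\ln\frac1x\right)$ for every $x\in(0,1]$ with $x\ge\kappa_kB$.*

*(c) $\bar E_k\le\sum_{i=1}^kd_i$. If $\mu>0$, then also $\bar E_k\le\max_j\big(\alpha_j+\frac{s_j}{\mu|\mathcal N_j|}\big)$.*

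*(d) If the error is $\rho$-uniform, then $E_k\le\rho^{2l-1}\bar E_k$.*

*Proof.* (Sketch) For (a), we project $A^{-1}\nu_k$ onto the vectors that are constant on each neighborhood. The projection contributes $\bar E_k$, and the remainder has energy $\Delta_k$. For (b), we group points by their error instead of their distance from $L$, so uniformity within a group is automatic. The flux out of every level set is at most $B$, and a Hardy-type inequality converts this into a bound on the mean. Parts (c) and (d) are comparisons between tridiagonal systems. The full proof is in Appendix B. ∎

Parts (c) and (d) together imply (2). They also remove its exponential growth when $\gamma_j>1$: for $\mu>0$, the merged error has a bound that does not involve the flows at all. Parts (a) and (b) apply with no assumption on the error.

The new parameters can be estimated from flows. Call a graph *flow-regular* if, for each $j\ge1$, all points of $\mathcal N_j$ have the same total weight to $\mathcal N_{j-1}$, and all have the same total weight to $\mathcal N_{j+1}$.

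**Proposition 1.**

*(i) If $G$ is flow-regular, then $\Delta_k=0$.*

*(ii) Suppose that lowering some weights makes $G$ flow-regular, with the same neighborhoods, and keeps at least a $1/\rho$ fraction of each $C_j$. Then $\kappa_k\le\rho(\bar A^{-1})_{kk}\le\rho\sum_{j\le k}1/C_j$.*

*(iii) Suppose that every unlabeled point has weight at least $p$ to the previous neighborhood and at most $q$ to the next, where $p>q>0$. Then $\lambda\ge(\sqrt p-\sqrt q)^2$.*

### 3.2 Classification Error Bound

A wrong prior always moves the score of its point, but it need not move the score across $1/2$. Bounds on $E_k$ do not capture this distinction.

**Definition 5.** (Classification error) Let $M_k$ be the fraction of points of $\mathcal N_k$ with $u_i\ge1/2$. Let $M$ be the same fraction in $U$.

**Theorem 2.** *For every graph, labeled set, labeling, prior and $\mu>0$, and every $0<\delta\le1/2$,*
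$$M_k\le\frac{2\kappa_k}{\delta}\Big(s+e^4\mu m\alpha\,\big(\tfrac12+\delta\big)^{4\lambda/\mu}\Big).$$
*The same bound holds for $M$ with $\kappa_k$ replaced by $1/((\lambda+\mu)m)$.*

*Proof.* (Sketch) We separate the error caused by edges between the classes from the error caused by the prior. For the second part, the flux out of a level set is supplied only by the prior's mistakes inside that set. As the level rises, the set loses mistakes and its flux falls. The Hardy-type inequality shows that this feedback gives exponential decay. The full proof is in Appendix B. ∎

For example, $\delta=1/4$ gives $M_k=O\big(\kappa_k(s+\mu m\alpha e^{-\lambda/\mu})\big)$. By Proposition 1(iii), the prior's mistakes are exponentially suppressed when every point has much more In-flow than both its Out-flow and $\mu$.

When labeled points are rare, $\lambda$ is small. In that case it is enough for small sets to be well connected.

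**Corollary 1.** *Let $\mu,\Lambda>0$. Suppose that $g^\top\mathcal Lg\ge\Lambda\|g\|_2^2$ for every $g$ supported on at most $4B/\mu$ unlabeled points. Then*
$$M\le\frac{16\,s/m+660\,\mu\alpha\,2^{-\Lambda/\mu}}{\Lambda+\mu}.$$
*Here points need not be reachable from $L$, and $L$ may be empty.*

Suppose that each class has at least $\theta m$ points and induces a subgraph with Laplacian spectral gap at least $2\Lambda$. Then the required inequality holds for supports of size at most $\theta m/2$. If $\alpha\le\theta/16$ and $s>0$, the choice $\mu=16s/(\theta m)$ gives $M=O(s/(\Lambda m))$. Thus a prior with constant error can be made nearly exact without any labeled point.

### 3.3 Tightness of the Bounds

A *doubling* of an instance consists of two copies of $(G,L)$, together with edges that join some unlabeled points to their own copies. It may have any labels and prior that preserve every $\alpha_j$ and every $s_j/|\mathcal N_j|$. The added edges stay inside neighborhoods, so doubling changes neither the In-flow and Out-flow of any point nor the expression in (2).

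**Theorem 3.**

*(a) For every instance and every $k$, all doublings have the same $\Gamma_k$, and some doubling has $E_k\ge\Gamma_k/3$. Hence every valid bound on $E_k$ that is invariant under doubling is at least $\Gamma_k/3$ on every instance.*

*(b) As $x\to0$, the supremum of $E_k$ over all instances and $k$ with $\kappa_kB\le x$ is $(\frac14+o(1))\,x\ln\frac1x$.*

*(c) Fix $\lambda,\mu>0$, $\bar s\ge0$ and $\alpha\in[0,1]$. Let $M^*$ be the supremum of $M$ over all instances with Dirichlet eigenvalue at least $\lambda$, with $s/m\le\bar s$, and with prior error at most $\alpha$. Then*
$$\frac{\min\{1,R\}}{120}\le M^*\le110\min\{1,R\},\qquad R=\inf_{0<\delta\le1/2}\frac{\bar s+\mu\alpha(\frac12+\delta)^{4\lambda/\mu}}{(\lambda+\mu)\,\delta}.$$
*In particular, $M^*=\Theta(\alpha\,16^{-\lambda/\mu})$ when $\bar s=0$.*

*Proof.* (Sketch) For (a), we give the two copies opposite labels and join them according to an optimal solution of the linear program. For (b) and (c), we use a chain of groups whose sizes and edge weights decrease geometrically, with ratio close to 1. The full proof is in Appendix C. ∎

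So the logarithm and its coefficient in Theorem 1(b) are necessary. The exponent $4\lambda/\mu$ and the trade-off through $\delta$ in Theorem 2 are necessary as well.

### 3.4 Comparison with Prior Bounds

We compare Theorem 1 with (2) on three graphs of depth $l\ge2$.

Let $G_1$ be the complete 4-ary tree with unit weights and a labeled root. Take constant labels, $\mu=1$ and $\alpha_j=\alpha$ for all $j$. The error is exactly uniform. Since $c_j=\alpha/2$, and $\gamma_j=2$ for $j<l$, the sum in (2) is at least $\alpha(2^l-1)/2$. The tree is flow-regular, so Theorem 1 gives $E_k\le\alpha$.

For $G_2$, start with a path $p_0,\dots,p_l$ in which $p_0$ is labeled. Its first edge has weight 1, and its $j$th edge has weight $2^{2-j}$ for $j\ge2$. For $2\le j\le l$, attach a leaf $q_j$ to $p_{j-1}$ with weight $l$. Take two copies with opposite labels, join the copies of $p_l$ with weight $2^{-l}$, and set $\mu=0$. Direct substitution gives $u(p_j)=2^{j-l-2}$ for $j\ge1$ and $u(q_j)=u(p_j)/2$, so the error is 2-uniform. Since $d_i=s_l/C_i$, we get
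$$\sum_{i\le l}d_i<2^{1-l},\qquad E_l=\frac3{16},\qquad\Gamma_l\le s_l\max_{i\in\mathcal N_l}(A^{-1}\nu_l)_i=\frac38.$$
The expression in (2) is exponentially too small, while our bound is within a factor of 2.

Let $G_3$ consist of two paths from one labeled point, with edge weights $1$ and $1/\mu$ respectively. The labels are constant. The prior is exact except at the far end of the first path, where it is off by 1. For $\mu\ge1$ the error is 2-uniform. As $\mu\to\infty$, we have $\Gamma_1=E_1\sim\mu^{1-l}/2$ and $d_1\sim2^{-l}\mu^{1-l}$. So the constant hidden in (2) must be exponential in $l$ even for $k=1$, as it is in Theorem 1(d). In particular, the explicit constant in Theorem 3 of Pukdee et al. needs a correction when $\mu>0$ and some $a_j>1$.

The standard spectral argument also needs no uniformity. It starts from $u^\top Au\le B$ and gives $E_k\le\sqrt{\kappa_kB}$ and $M_k\le4\kappa_kB$. Theorem 1(b) improves the first bound almost quadratically. Theorem 2 improves the prior term of the second exponentially.

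## 4 Label Propagation with Multiple Sources and Classes

Pukdee et al. also allow priors $h_1,h_2,\dots$ with weights $\omega_j(i)\ge0$, so that the penalty in (1) becomes $\sum_{i,j}\omega_j(i)(f_i-h_j(i))^2$. As they observe, this is equivalent to one averaged prior with a point-dependent weight $\mu_i=\sum_j\omega_j(i)$. Put
$$\mu=\max_{i\in U}\mu_i,\qquad P=\sum_{i\in U}\sum_j\omega_j(i)\,|h_j(i)-y_i|,$$
and define $\kappa_k$ using $A=\mathcal L+\operatorname{diag}(\mu_i)$.

**Corollary 2.** *With multiple sources, the bound of Theorem 1(b) holds for $E_k$ with $B=s+P$, and Theorem 2 holds for $M_k$ with $P$ in place of $\mu m\alpha$.*

With more than two classes, the labels are one-hot vectors and the priors and scores are probability vectors. Set $u_i=1-f_i^*(y_i)$, $\epsilon_i^*=1-h_i(y_i)$ and $\sigma_i^*=\sum_{j:y_j\ne y_i}w_{ij}$. A misclassified point has $u_i\ge1/2$. Lemma 1 covers this case, so all our upper bounds hold with no dependence on the number of classes.

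## 5 Discussion

Uniformity of error is not needed to analyze LPA with a prior. It can be replaced by quantities computed from the graph, and the prior's errors affect the predicted classes far less than they affect the scores.

Our results have some limitations. The optimality of $\Gamma_k$ is relative to doubling, so a bound that uses the exact cut structure of one graph may be smaller. The lower bounds use weighted graphs, and better rates may hold under further restrictions on weights or degrees. Theorem 2 uses the totals $s$ and $\alpha$, not their values in each neighborhood. We also do not address the other question of Pukdee et al., which is how to estimate $s_k$ and $\alpha_k$ from labeled data.

## A Pointwise Error of LPA

We repeatedly use the *comparison principle*: a symmetric positive definite matrix $H$ with nonpositive off-diagonal entries has a nonnegative inverse. To see this, suppose $Hg\ge0$ and let $g^-=\max(-g,0)$. Then $0\le(g^-)^\top Hg\le-(g^-)^\top Hg^-$, so $g^-=0$.

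The inequality in the next lemma is, for two classes, Lemma 2 of Pukdee et al.

**Lemma 1.** *We have $0\le u\le1$ and $Au\le\sigma^*+\mu\epsilon^*$. With two classes,*
$$(Au)_i=\sum_{j:\,y_j\ne y_i}w_{ij}(1-2u_j)+\mu\epsilon_i^*.\tag{3}$$
*The same holds with point-dependent weights $\mu_i$.*

*Proof.* The minimizer of (1) is unique. Projecting every score onto $[0,1]$, or onto the simplex, does not increase the objective. Hence $0\le u\le1$.

Stationarity gives $\sum_jw_{ij}(f^*_i-f^*_j)+\mu(f^*_i-h_i)=0$. Let $u_{j|i}$ be the error of $f_j^*$ measured against the label $y_i$. The equation becomes
$$\sum_jw_{ij}(u_i-u_{j|i})+\mu(u_i-\epsilon^*_i)=0.$$
If $y_j=y_i$, then $u_{j|i}=u_j$. Otherwise $u_{j|i}\le1\le u_j+1$, and with two classes $u_{j|i}=1-u_j$. Substituting proves both claims. ∎

## B Theoretical Results

Lemmas 2–5 use the following general setting. Let $D\subseteq U$, and extend vectors on $D$ by zero. Suppose that the principal submatrix $\mathcal L_D$ satisfies $\mathcal L_D\succeq\lambda I$ with $\lambda>0$. Let $A=\mathcal L_D+\operatorname{diag}(\mu_i)$, where $0\le\mu_i\le\mu$. Let $\pi\ge0$ be weights on $D$, with total $|\pi|$, such that
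$$\sum_i\pi_ig_i^2\le\kappa\,g^\top Ag\qquad\text{for all } g.\tag{4}$$
We write $\pi(v\ge t)$ for the weight of $\{i:v_i\ge t\}$.

**Lemma 2.** (Level set inequalities) *Let $v\ge0$. For $t>0$, put $\Pi(t)=\pi(v\ge t)$ and $F(t)=\sum_{i:v_i\ge t}(Av)_i$. Suppose that $0\le t_0<t_1$ and $\Pi(t_1)>0$. Then $F>0$ on $(0,t_1]$, and*
$$\text{(a)}\quad\Pi(t_1)\int_{t_0}^{t_1}\frac{dt}{F(t)}\le\kappa,\qquad\qquad\text{(b)}\quad\int_0^{t_1}\frac{\Pi(t)}{F(t)}\,dt\le\kappa\Big(1+\frac14\ln\frac{|\pi|}{\Pi(t_1)}\Big).$$

*Proof.* Edges inside the level set cancel, so
$$F(t)=\sum_{v_i\ge t>v_j}w_{ij}(v_i-v_j)+\sum_{v_i\ge t}\mu_iv_i,$$
where $j$ ranges over all nodes. If this vanished for some $t\le t_1$, the indicator $g$ of the nonempty set $\{v\ge t\}$ would satisfy $g^\top Ag=0$, which is impossible. So $F$ is a positive step function on $(0,t_1]$.

For a step function $\varphi\ge0$ supported in $(0,t_1]$, put $g_i=\int_0^{v_i}\varphi$. By Cauchy–Schwarz, $(g_i-g_j)^2\le(v_i-v_j)\int_{v_j}^{v_i}\varphi^2$ when $v_i>v_j$, and $g_i^2\le v_i\int_0^{v_i}\varphi^2$. Summing and using (4) gives
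$$\sum_i\pi_ig_i^2\le\kappa\,g^\top Ag\le\kappa\int\varphi^2F.\tag{5}$$

(a) Take $\varphi=1/F$ on $(t_0,t_1]$, and let $I=\int\varphi$. Then $g_i=I$ whenever $v_i\ge t_1$. So (5) gives $\Pi(t_1)I^2\le\kappa I$.

(b) Take $\varphi=\sqrt\Pi/F$ on $(0,t_1]$, and let $I=\int_0^{t_1}\Pi/F$. The right side of (5) is $\kappa I$.

Arrange the points in decreasing order of $v_i$ as consecutive intervals of lengths $\pi_i$ in $(0,|\pi|]$. Let $\tilde g$ equal $g_i$ on the interval of $i$. Then
$$\tilde g(z)=\int_0^{t_1}\varphi(t)\,\mathbf 1[z\le\Pi(t)]\,dt,\qquad\int\tilde g^2\le\kappa I.$$
Let $p=\Pi(t_1)$. Define $\zeta(z)=p^{-1/2}$ on $(0,p]$ and $\zeta(z)=1/(2\sqrt z)$ on $(p,|\pi|]$. For $t\le t_1$ we have $\Pi(t)\ge p$, and so $\int_0^{\Pi(t)}\zeta=\sqrt{\Pi(t)}$. Hence $\int\zeta\tilde g=\int\varphi\sqrt\Pi=I$.

Since $\int\zeta^2=1+\frac14\ln(|\pi|/p)$, Cauchy–Schwarz gives $I^2\le\big(1+\frac14\ln(|\pi|/p)\big)\kappa I$. ∎

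For the next three lemmas, let $\sigma\ge0$ and $v,\epsilon\in[0,1]^D$ satisfy $(Av)_i\le\sigma_i+\mu_i\epsilon_i$. Put $S=\sum_i\sigma_i$ and $P=\sum_i\mu_i\epsilon_i$.

**Lemma 3.** (Mean) *If $|\pi|=1$, $x\in(0,1]$ and $\kappa(S+P)\le x$, then $\pi^\top v\le\frac x4(7+\ln\frac1x)$.*

*Proof.* We have $\pi^\top v=\int_0^1\Pi$ and $F\le S+P$. If $\Pi<x/4$ throughout $(0,1]$, we are done. Otherwise let $t_1$ be the largest $t$ with $\Pi(t)\ge x/4$. Lemma 2(b) gives $\int_0^{t_1}\Pi\le x(1+\frac14\ln\frac4x)$. Also $\int_{t_1}^1\Pi\le x/4$. Add the two bounds and use $5+\ln4<7$. ∎

**Lemma 4.** (Decay of the prior error) *Let $\mu>0$, and let $v''$ solve $(Av'')_i=\mu_i\epsilon_i$. For $0<t<1$,*
$$P(t):=\sum_{i:\,v_i''\ge t}\mu_i\epsilon_i\le e^4P\,(1-t)^{4\lambda/\mu}.$$

*Proof.* We have $v''\ge0$ by comparison, and we may assume $P(t)>0$. We apply Lemma 2(b) to $v''$, with the matrix $\mathcal L_D$ in place of $A$ and with weights $\pi_i=\mu_i\epsilon_i$. Since $\pi_i\le\mu$, condition (4) holds with constant $\mu/\lambda$.

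Because $\epsilon_i\le1$, we have $\epsilon_i-\tau\le(1-\tau)\epsilon_i$ for $\tau>0$. So the flux at level $\tau\le t$ satisfies
$$\sum_{v_i''\ge\tau}(\mathcal L_Dv'')_i=\sum_{v_i''\ge\tau}\mu_i(\epsilon_i-v_i'')\le(1-\tau)P(\tau).$$
Lemma 2(b) now gives
$$\ln\frac1{1-t}=\int_0^t\frac{d\tau}{1-\tau}\le\frac\mu\lambda\Big(1+\frac14\ln\frac P{P(t)}\Big).$$
Rearranging proves the claim. ∎

**Lemma 5.** (Tail) *For $\mu>0$ and $0<\delta\le t\le1$,*
$$\pi(v\ge t)\le\frac{2\kappa}\delta\Big(S+e^4P(1-t+\delta)^{4\lambda/\mu}\Big).$$

*Proof.* Let $v'=A^{-1}\sigma\ge0$. By comparison, $v\le v'+v''$. So $v_i\ge t$ forces $v_i'\ge\delta/2$ or $v_i''\ge t-\delta/2$.

The flux of $v'$ is at most $S$. Lemma 2(a) on $(0,\delta/2]$ gives $\pi(v'\ge\delta/2)\le2\kappa S/\delta$.

The flux of $v''$ at level $\tau$, now with respect to $A$, equals $P(\tau)$. By Lemma 4, it is at most $e^4P(1-t+\delta)^{4\lambda/\mu}$ on $(t-\delta,t-\delta/2]$. Lemma 2(a) on this interval bounds $\pi(v''\ge t-\delta/2)$ by $2\kappa/\delta$ times that quantity. ∎

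We can now prove the upper bounds.

**Proof of Theorem 1.** By Lemma 1, $(u,\sigma^*,\epsilon^*)$ is feasible in Definition 1, so $E_k\le\Gamma_k$. Let $(v,\sigma,\epsilon)$ be any feasible point.

(a) Let $Z$ be the $m\times l$ matrix whose columns are the indicators of the neighborhoods. Then $\bar A=Z^\top AZ$ and $Z^\top\nu_k=\mathbf e_k$. Put $g=A^{-1}\nu_k$ and $\bar g=Z\bar A^{-1}\mathbf e_k$. By comparison, $\bar g\ge0$.

We have $\bar g^\top Ag=\bar g^\top A\bar g=(\bar A^{-1})_{kk}$, and therefore $(g-\bar g)^\top A(g-\bar g)=\Delta_k$. Also $v^\top Av\le v^\top(\sigma+\mu\epsilon)\le B$. By Cauchy–Schwarz,
$$\nu_k^\top v=\bar g^\top Av+(g-\bar g)^\top Av\le\bar g^\top(\sigma+\mu\epsilon)+\sqrt{\Delta_kB}=\bar E_k+\sqrt{\Delta_kB}.$$

(b) Apply Lemma 3 with $D=U$ and $\pi=\nu_k$.

(c) Let $z_j=\sum_{i\le j}d_i$ and $d_{l+1}=0$. Using $z_j\ge d_j$ and $d_j=c_j+\gamma_jd_{j+1}$, we get
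$$(\bar Az)_j=C_jd_j-C_{j+1}d_{j+1}+\mu|\mathcal N_j|z_j\ge(C_j+\mu|\mathcal N_j|)d_j-C_{j+1}d_{j+1}=B_j.$$
Comparison gives $z\ge\bar E$. For $\mu>0$, the constant vector with value $\max_jB_j/(\mu|\mathcal N_j|)$ also satisfies $(\bar Az)_j\ge B_j$. This gives the second bound.

(d) Sum the inequality of Lemma 1 over $\mathcal N_j$. With $E_0=E_{l+1}=0$, this gives
$$(a_jC_j+b_jC_{j+1}+\mu|\mathcal N_j|)E_j-b_{j-1}C_jE_{j-1}-a_{j+1}C_{j+1}E_{j+1}\le B_j.\tag{6}$$
Consider the directed graph on $\{0,\dots,l\}$ in which each $j\ge1$ has arcs to $j-1$, to $j+1$ (if $j<l$), and to $0$. Give these arcs the weights $a_jC_j$, $b_jC_{j+1}$ and $\mu|\mathcal N_j|$. Let $Q$ be its out-degree Laplacian with row and column $0$ deleted. Then (6) reads $(Q^\top E)_j\le B_j$, and $Q=\bar A$ when all ratios equal 1.

We use the all minors matrix-tree theorem (Chaiken, 1982). It states that $\det Q$ is the sum, over spanning trees directed toward $0$, of the product of their $l$ arc weights. The $(i,j)$ entry of $\operatorname{adj}Q$ is the corresponding sum over spanning forests with two trees, directed toward $0$ and $j$, in which $i$ leads to $j$. These forests have $l-1$ arcs.

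Every arc weight is within a factor $\rho$ of its value for $\bar A$. Hence $0\le Q^{-1}\le\rho^{2l-1}\bar A^{-1}$ entrywise. Multiplying (6) by $(Q^\top)^{-1}$ proves (d). ∎

**Proof of Theorem 2 and Corollary 2.** Apply Lemma 5 to $v=u$ with $D=U$ and $t=1/2$. For $M_k$, take $\pi=\nu_k$. For $M$, take $\pi_i=1/m$, so that (4) holds with $\kappa=1/((\lambda+\mu)m)$.

With multiple sources, the differences $h_j(i)-y_i$ at a given point all have the same sign. So the averaged prior satisfies $\sum_i\mu_i\epsilon_i^*=P$. Lemmas 1, 3 and 5 allow point-dependent weights, and Corollary 2 follows. ∎

**Proof of Corollary 1.** For $\mu>0$, Lemma 1 does not need reachability. Sum its inequality over $U$. Since $\sum_{i\in U}(\mathcal Lu)_i\ge0$, we get $\mu\sum_iu_i\le B$. So $D=\{i:u_i>1/4\}$ has at most $4B/\mu$ points, and $\mathcal L_D\succeq\Lambda I$. If $D$ is empty there is nothing to prove.

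Let $v=\frac43\max(u-\frac14,0)$. For $i\in D$ and any $j$, we have $v_i-v_j\le\frac43(u_i-u_j)$. Thus, on $D$,
$$(\mathcal Lv)_i+\mu v_i\le\tfrac43\sigma_i^*+\tfrac43\mu\big(\epsilon_i^*-\tfrac14\big)\le\tfrac43\sigma_i^*+\mu\epsilon_i^*.$$
Also, $u_i\ge1/2$ exactly when $v_i\ge1/3$. Apply Lemma 5 with $t=1/3$, $\delta=1/6$, $\pi_i=1/m$ and $\kappa=1/((\Lambda+\mu)m)$. Finally, $(5/6)^4<1/2$ and $12e^4<660$. ∎

**Proof of Proposition 1.** (i) On a flow-regular graph, $A$ maps the range of $Z$ onto itself. So $A^{-1}\nu_k=Zz$ for some $z$, and multiplying by $Z^\top A$ gives $\bar Az=\mathbf e_k$. Hence $g=\bar g$ in the proof of Theorem 1(a).

(ii) Use primes for the graph with lowered weights. Then $A\succeq A'$ and $\bar A'\succeq\bar A/\rho$. The number $\kappa_k'$ is the largest eigenvalue of the $\mathcal N_k\times\mathcal N_k$ block of $A'^{-1}/|\mathcal N_k|$. This block is nonnegative, and by the proof of (i) all its row sums equal $(\bar A'^{-1})_{kk}$. Hence
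$$\kappa_k\le\kappa_k'=(\bar A'^{-1})_{kk}\le\rho(\bar A^{-1})_{kk}.$$
Cauchy–Schwarz gives $z_k^2\le\big(\sum_{j\le k}1/C_j\big)z^\top\bar Az$ for all $z$. So $(\bar A^{-1})_{kk}\le\sum_{j\le k}1/C_j$.

(iii) Let $\theta=\sqrt{p/q}>1$. For an edge from $i\in\mathcal N_j$ to $i'\in\mathcal N_{j-1}$, we have $(g_i-g_{i'})^2\ge(1-1/\theta)g_i^2-(\theta-1)g_{i'}^2$. Sum over these edges with their weights. The coefficient of each $g_i^2$ with $i\in U$ is at least $p(1-1/\theta)-q(\theta-1)=(\sqrt p-\sqrt q)^2$. ∎

## C Lower Bounds

### C.1 Doubling

**Proof of Theorem 3(a).** Repeating a feasible point of Definition 1 on both copies gives a feasible point for any doubling. Conversely, averaging a feasible point of a doubling over the two copies gives a feasible point for $G$, because the terms from the added edges cancel. Both operations preserve the objective, so $\Gamma_k$ is unchanged.

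Now let $(v,\sigma,\epsilon)$ be optimal for $G$. Give the first copy label 0 and prior $\epsilon$. Give the second copy label 1 and prior $1-\epsilon$. Join each $i\in U$ to its copy with weight $\sigma_i$. This is a doubling.

By symmetry and uniqueness, the error $u$ is the same on both copies. So (3) becomes $(A+2\operatorname{diag}\sigma)u=\sigma+\mu\epsilon$. Since $v\le1$,
$$(A+2\operatorname{diag}\sigma)\frac v3\le\frac{\sigma+\mu\epsilon}3+\frac{2\sigma}3\le\sigma+\mu\epsilon.$$
Comparison gives $u\ge v/3$. ∎

### C.2 Chains

A *chain* consists of masses $n_1,\dots,n_J>0$ with sum at most 1, weights $W_1,\dots,W_J>0$, a number $\bar s\ge0$, and a prior value $\eta\in\{0,1\}$. We require
$$\lambda\sum_jn_jg_j^2\le\sum_jW_j(g_j-g_{j-1})^2\qquad\text{for all $g$ with } g_0=0.\tag{7}$$

For large $m$, a chain defines the following instance.

1. There are two labeled points, $o$ with label 0 and $o'$ with label 1. All $m$ unlabeled points have label 0.
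2. Form disjoint groups $X_j$ of $\lfloor mn_j\rfloor$ unlabeled points with prior $\eta$. Let $X_0=\{o\}$.
3. Spread weight $mW_j$ evenly over the pairs between $X_{j-1}$ and $X_j$. Spread weight $m\bar s$ evenly between $X_J$ and $o'$.
4. Give each remaining point prior 0 and an edge of weight $\lambda$ to $o$.
5. Add weight $1/m$ between $o$ and every unlabeled point, so that $\mathcal N_1=U$.

This instance has $s/m=\bar s$ and prior error at most $\eta\sum_jn_j$.

Its Dirichlet eigenvalue is at least $\lambda$. To see this, take any vector on $U$ and let $g_j$ be its root mean square on $X_j$. By the triangle inequality, the edges between $X_{j-1}$ and $X_j$ contribute at least $mW_j(g_j-g_{j-1})^2$ to the energy. So (7) handles the groups, and step 4 handles the other points.

By symmetry, the error is constant on each group. Let $H$ be the positive definite matrix of the form $\sum_jW_j(g_j-g_{j-1})^2+\mu\sum_jn_jg_j^2$. Sum the stationarity equations over each group and divide by $m$. As $m\to\infty$, these systems converge to the nonsingular system
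$$Hz=\mu\eta\,(n_j)_j+\bar s(1-z_J)\mathbf e_J.\tag{8}$$
So the group errors converge to its solution $z\in[0,1]^J$. With $z_0=0$, summing rows $j,\dots,J$ gives
$$W_j(z_j-z_{j-1})=\mu\sum_{i\ge j}n_i(\eta-z_i)+\bar s(1-z_J).\tag{9}$$

We mainly use *geometric chains*. Fix $0<\beta<N\le1$ and $J\ge2$. Put
$$T=\ln\frac N\beta,\qquad q=e^{-T/(J-1)},\qquad N_j=Nq^{j-1},\qquad K=\lambda\frac{1+\sqrt q}{1-\sqrt q}.$$
Set $W_j=KN_j$, $n_j=N_j-N_{j+1}$ for $j<J$, and $n_J=N_J=\beta$. Thus $\sum_{i\ge j}n_i=N_j$. We have $K(1-q)\le4\lambda$, and as $J\to\infty$,
$$K(1-q)\to4\lambda,\qquad J/K\to T/(4\lambda).\tag{10}$$

**Lemma 6.** *Geometric chains satisfy (7).*

*Proof.* Extend $g$ by $g_j=g_J$ for $j>J$. Then $\sum_{j\le J}n_jg_j^2=(1-q)\sum_{j\ge1}N_jg_j^2$. Moreover,
$$\sqrt{N_j}\,g_j=\sum_{i\le j}q^{(j-i)/2}\sqrt{N_i}\,(g_i-g_{i-1}).$$
Young's convolution inequality gives $\sum_jN_jg_j^2\le(1-\sqrt q)^{-2}\sum_iN_i(g_i-g_{i-1})^2$. Finally, $(1-q)/(1-\sqrt q)^2=K/\lambda$. ∎

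**Proof of Theorem 3(b).** The upper bound is Theorem 1(b). For the lower bound, let $x<1/e$. Take a geometric chain with $\mu=0$, $\lambda=N=1$, $\bar s=x$ and $\beta=x\ln(1/x)$. Its instances have $\kappa_1\le1/m$, and so $\kappa_1B\le x$.

By (9), $z_j-z_{j-1}=x(1-z_J)/(KN_j)$. Summing gives $z_J\le x/(K(1-q)\beta)$. The limit of $E_1$ as $m\to\infty$ is
$$\sum_jn_jz_j=\sum_jN_j(z_j-z_{j-1})=x(1-z_J)\frac JK.$$
Let $J\to\infty$ and use (10). The supremum of $E_1$ is at least
$$\frac x4\Big(1-\frac1{4\ln(1/x)}\Big)\Big(\ln\frac1x-\ln\ln\frac1x\Big).\qquad∎$$

### C.3 Classification Error

Write $r=\lambda/\mu$ and $\phi(\delta)=\alpha(\frac12+\delta)^{4r}$. If a chain satisfies $\eta\sum_jn_j\le\alpha$ and $z_J>1/2$, then its last group is misclassified for all large $m$. In that case $M^*\ge n_J$.

**Lemma 7.** *Let $r\ge1$, $\delta\in[0,1/2]$ and $\beta>0$. If $\beta\le\phi(\delta)/e$ and $42\lambda\delta\beta\le\bar s$, then $M^*\ge\beta$.*

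*Proof.* Take the geometric chain with $N=\alpha$, last mass $\beta$ and $\eta=1$. Put $\ell=-\ln(\frac12+\delta)\in[0,\ln2]$. The first hypothesis says that $T\ge1+4r\ell$.

Let $z^0$ solve (8) with $\bar s$ replaced by 0. By linearity, $z_J=z_J^0+\bar s(1-z_J)(H^{-1})_{JJ}$. Equivalently,
$$1-z_J=\frac{1-z_J^0}{1+\bar s\,(H^{-1})_{JJ}}.\tag{11}$$

*The numerator.* Put $\xi_j=1-z_j^0\ge0$, so that $\xi_0=1$. By (9),
$$\xi_{j-1}-\xi_j=\frac\mu{KN_j}\sum_{i\ge j}n_i\xi_i.$$
So $\xi$ is nonincreasing, and $\xi_{j-1}-\xi_j\le(\mu/K)\xi_{j-1}$. It follows that $\xi_i\ge\xi_{j-1}\big(1-(i-j+1)\mu/K\big)$ for $i\ge j$. Also
$$\sum_{i\ge j}n_i(i-j+1)=\sum_{i=j}^JN_i\le\frac{N_j}{1-q}.$$
Substituting these bounds gives
$$\xi_j\le\xi_{j-1}\Big(1-\frac\mu K\Big(1-\frac\mu{K(1-q)}\Big)\Big).$$
By (10), $\limsup_{J\to\infty}\xi_J\le\exp\big(-\frac T{4r}(1-\frac1{4r})\big)$. Furthermore,
$$\frac T{4r}\Big(1-\frac1{4r}\Big)\ge\ell+\frac1{4r}\Big(\frac34-\ln2\Big)>\ell.$$
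Hence $1-z_J^0<\frac12+\delta$ for large $J$.

*The denominator.* Take $g_j=\beta/N_j-\beta/N$ for $j\ge1$. Then $g_1=0$ and $g_J=1-e^{-T}\ge1-1/e$. Moreover,
$$\sum_jW_j(g_j-g_{j-1})^2=K(1-q)^2\beta^2\sum_{j=2}^J\frac1{N_j}\le K(1-q)\beta\le4\lambda\beta.$$
By (7) and $\mu\le\lambda$, we get $g^\top Hg\le8\lambda\beta$. So $(H^{-1})_{JJ}\ge g_J^2/g^\top Hg\ge1/(21\lambda\beta)$. By the second hypothesis, the denominator in (11) is at least $1+2\delta$.

Together, the two estimates give $1-z_J<1/2$. ∎

**Proof of Theorem 3(c).** The upper bound follows from Theorem 2, since $2e^4<110$ and $M\le1$. For the lower bound, note that $\delta=1/2$ gives $R\le2(\bar s+\mu\alpha)/(\lambda+\mu)$. The following four cases cover all parameters.

*Case 1: $\bar s\ge\mu\alpha$.* Here $R\le4\bar s/(\lambda+\mu)$. Take $J=1$, $W_1=\lambda n_1$ and $\eta=0$. Then $z_1=\bar s/(\bar s+(\lambda+\mu)n_1)$, which exceeds $1/2$ whenever $n_1<\bar s/(\lambda+\mu)$. So $M^*\ge\min\{1,R/4\}$.

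*Case 2: $\bar s<\mu\alpha$ and $r<1$.* Here $R\le4\alpha$. Take $J=1$, $n_1=\alpha$, $W_1=\lambda\alpha$ and $\eta=1$. Then $z_1\ge1/(1+r)>1/2$, so $M^*\ge\alpha\ge R/4$.

*Case 3: $\alpha>0$, $r\ge1$ and $\bar s\le\mu\phi(\frac1{8r})$.* We have $\phi(\frac1{8r})\le e\phi(0)$. So $\delta=\frac1{8r}$ gives $R\le16e\,\phi(0)$. Lemma 7 with $\delta=0$ gives $M^*\ge\phi(0)/e\ge R/(16e^2)\ge R/120$.

*Case 4: $r\ge1$ and $\mu\phi(\frac1{8r})<\bar s<\mu\alpha$.* Choose $\delta\in(\frac1{8r},\frac12)$ with $\mu\phi(\delta)=\bar s$. Then $R\le2\bar s/(\lambda\delta)$. Put $\beta=\bar s/(42\lambda\delta)$. Then $\beta=\phi(\delta)/(42r\delta)\le\phi(\delta)/e$, so Lemma 7 gives $M^*\ge\beta\ge R/84$.

Finally, suppose $\bar s=0$. Then
$$R=\alpha\,16^{-r}\inf_{0<\delta\le1/2}\frac{(1+2\delta)^{4r}}{(1+r)\delta}.$$
The infimum is at least 1, because $(1+2\delta)^{4r}\ge e^{4r\delta}\ge1+4r\delta$. It is at most $8e$, by taking $\delta=1/(8(1+r))$. Hence $M^*=\Theta(\alpha\,16^{-\lambda/\mu})$. ∎
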